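\documentclass[a4paper]{amsart}

\usepackage{amssymb}
\usepackage[top=2.9cm, bottom=2.9cm, inner=2.5cm, outer=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Cb}{C_{\mathrm{b}}}
\newcommand{\opi}{\overline{\pi}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title[A short convergence proof for the deep splitting filter]{A short proof of
convergence for the deep splitting approximation of the Bayesian filtering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short and self-contained proof is given of the theorem of B{\aa}gmark, Andersson,
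Larsson, and Rydin that the deep splitting approximation of the filtering density
converges with order one, uniformly in the state and in the measurements. The main
step is to show, by the chain rule and the Cauchy--Schwarz inequality, that one time
step of length $\tau$ increases a suitable $C^4$-norm by a factor of at most
$1+C\tau$. Taylor's formula and a maximum principle then give the rate. No stochastic
calculus and no bounds on derivatives of the exact solution are used, and the
H\"ormander condition is removed. As a corollary the same rate is obtained for
arbitrarily degenerate Fokker--Planck equations.
\end{abstract}

\maketitle

\section{Introduction}

When a diffusion process is observed with noise at discrete times, its conditional
density is determined by two alternating operations. Between measurements the density
evolves by the Fokker--Planck equation, and at a measurement it is multiplied by a
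likelihood. The first operation is the expensive one, and beyond a few dimensions it
cannot be carried out on a spatial grid.

The deep splitting method \cite{Beck} replaces the grid by a sequence of conditional
expectations, each of which can be learned by regression. Error analyses for
semilinear equations are found in, e.g., \cite{FreyKock, Germain}. B{\aa}gmark,
Andersson, Larsson, and Rydin \cite{BALR} built an online filter on the method and
proved that it converges with order one in the supremum norm, under a parabolic
H\"ormander condition. A related filter based on backward stochastic differential
equations is analyzed in \cite{BAL}. Deep splitting is extended to regime-switching
models in \cite{Kikuchi}.

The proof in \cite{BALR} passes through an intermediate scheme driven by an exact
diffusion. It compares the filter with this scheme by a Feynman--Kac representation
and It\^o's formula, and then compares the two schemes by the weak error estimate for
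the Euler--Maruyama method. The smoothness needed for the three objects is taken from
the theory of hypoelliptic diffusions and of Kolmogorov equations.

A more direct route is suggested by classical weak error analysis. There one sums
local errors either along the exact solution, as in Talay and Tubaro \cite{TalayTubaro},
or along the numerical solution, as in the form of Lindeberg's method recalled by
Alfonsi and Bally \cite[Section 1]{AlfonsiBally}. In both cases the summation is easy
and the difficulty is to bound four derivatives of the solution. For possibly
degenerate diffusions this is usually done by differentiating the stochastic flow, or
its Euler approximation, and estimating moments of the derivatives one order at a
time, see \cite[Example 2.2]{AlfonsiBally} and \cite[Section 4.3]{Guyon}.

In this paper we obtain that bound from a few lines about a single step. The closest
earlier argument that we know is due to Feng, Li, and Liu
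\cite[Theorems 2.1 and 2.2]{FengLiLiu}, and we follow its outline. For stochastic
gradient descent they use the chain rule to bound the one-step operator on $C^m$ by
$1+C\tau$, and then sum local errors along the numerical solution. Their increments
have size $\tau$. Ours have size $\sqrt{\tau}$, so that their termwise estimate would
give $1+C\sqrt{\tau}$, which cannot be iterated $1/\tau$ times. The remedy is to put
all derivatives in one vector and use its Euclidean length, since the terms of size
$\sqrt\tau$ in the squared length have mean zero. Estimating a sum of squares of
derivatives is the idea of Bernstein's method, see
\cite[Section 3.2]{StroockVaradhan} for Oleinik's estimates for degenerate equations
and \cite{GyongyKrylov} for finite differences. The cancellation is the one familiar
from mean square stability of the Euler--Maruyama method.

\subsection{Problem formulation}
Let $0=t_0<t_1<\dots<t_K=T$ be observation times and $B$ a Brownian motion. The hidden
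state takes values in $\R^d$ and is modelled by
\begin{equation*}
  \dd S_t=\mu(S_t)\dd t+\sigma(S_t)\dd B_t,\qquad S_0\sim q_0.
\end{equation*}
The measurement $y_k\in\R^{d'}$ has likelihood $L(y_k,x)$ given $S_{t_k}=x$. With
$a=\sigma\sigma^\top$, the formal adjoint of the generator of $S$ is
\begin{equation*}
  A^*\phi=\frac12\sum_{i,j=1}^d\partial_i\partial_j(a_{ij}\phi)
  -\sum_{i=1}^d\partial_i(\mu_i\phi).
\end{equation*}
For data $y=(y_0,\dots,y_K)\in\Y:=\R^{d'\times(K+1)}$, the unnormalized filter
$p_k(t)=p_k(t,\cdot,y)$ is given by
\begin{equation}\label{eq:filter}
\begin{aligned}
  p_0(0)&=L(y_0,\cdot)\,q_0,\\
  \partial_tp_k(t)&=A^*p_k(t), && t\in[t_k,t_{k+1}],\quad k=0,\dots,K-1,\\
  p_k(t_k)&=L(y_k,\cdot)\,p_{k-1}(t_k), && k=1,\dots,K.
\end{aligned}
\end{equation}
The scheme of \cite{BALR} keeps the updates and replaces each prediction by $N$
explicit steps.

Our contribution is a proof of \cite[Theorem 2.1]{BALR} which works directly with this
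scheme and needs only calculus and Gaussian moments. The scheme and the rate are due
to \cite{BALR}. The proof also shows that the H\"ormander condition is unnecessary.

Section~\ref{sec:results} introduces the setting and the scheme, states two one-step
lemmas, and deduces the theorem from them. Section~\ref{sec:proofs} proves the lemmas
and, for completeness, that \eqref{eq:filter} has a unique solution.

\section{The deep splitting filter and main results}\label{sec:results}

\subsection{Notation}
The Euclidean inner product and norm, in any dimension, are written
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $\Cb^m$ be the space of functions on
$\R^d$ whose derivatives of orders $0,\dots,m$ are continuous and bounded, and let
$\Cb^\infty=\bigcap_m\Cb^m$. For $\phi\in\Cb^m$ we define
\begin{equation*}
  J^m\phi(x)=\big(\partial^\alpha\phi(x)\big)_{|\alpha|\le m},
  \qquad
  \|\phi\|_m=\sup_{x\in\R^d}\|J^m\phi(x)\|.
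\end{equation*}
Thus $\|\cdot\|_0$ is the supremum norm, and $\|\cdot\|_m$ is equivalent to the usual
norm of $\Cb^m$. By Leibniz' rule there is $c_m\ge1$, depending only on $m$ and $d$,
such that
\begin{equation}\label{eq:leibniz}
  \|\phi\psi\|_m\le c_m\|\phi\|_m\|\psi\|_m .
\end{equation}
A function $u(t,x)$ is of class $C^{1,2}$ if $u$, $\partial_tu$, and the spatial
derivatives of orders one and two are continuous. By a \emph{classical solution} on a
compact interval $I$ we mean a bounded $u\in C^{1,2}(I\times\R^d)$ with
$\partial_tu=A^*u$. Its derivatives are not required to be bounded.

\subsection{Setting}
We fix $T>0$ and integers $d,d',K\ge1$, and let $t_k=kT/K$. For an integer $N\ge1$ we set
\begin{equation*}
  \tau=\frac{T}{KN},\qquad t_{k,n}=t_k+n\tau,\qquad
  \mathcal I_{K,N}=\big(\{0,\dots,K-1\}\times\{0,\dots,N\}\big)\cup\{(K,0)\},
\end{equation*}
and we always take $\tau\le1$. We let $W$ be a standard Brownian motion in $\R^d$, of
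which only the law $W_\tau\sim\mathcal N(0,\tau I)$ is used. There is one assumption
on the model.
\begin{enumerate}
  \item[(i)] The functions $\mu\colon\R^d\to\R^d$, $\sigma\colon\R^d\to\R^{d\times d}$,
  $q_0\colon\R^d\to\R$, and $L\colon\R^{d'}\times\R^d\to\R$ are smooth, and they and
  all their derivatives are bounded.
\end{enumerate}
This is assumption (i) of \cite[Section 2.2]{BALR}. Assumption (ii) there, the
H\"ormander condition, is not imposed. The letter $C$ denotes constants that may change
from line to line and depend only on $d$, $\mu$, $\sigma$, and the order $m$ of the
norm under consideration.

\subsection{The exact filter and its deep splitting approximation}
We first record that the filter is well defined.

\begin{proposition}\label{prop:existence}
For every $y\in\Y$ there is a unique family $(p_k)_{k=0}^K$ satisfying
\eqref{eq:filter} in which $p_0,\dots,p_{K-1}$ are classical solutions.
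\end{proposition}

The solution considered in \cite{BALR} is of class $\Cb^{1,\infty}$, so it is the
same one. The proof is given in Section~\ref{sec:existence}, and nothing from it
enters the error estimate.

Expanding the derivatives in $A^*$ gives
\begin{equation*}
  A^*\phi=A_b\phi+f\phi,\qquad
  A_b\phi=\frac12\sum_{i,j=1}^da_{ij}\partial_i\partial_j\phi+\sum_{i=1}^db_i\partial_i\phi,
\end{equation*}
where the functions
\begin{equation}\label{eq:b}
  b_i=-\mu_i+\sum_{j=1}^d\partial_ja_{ij},\qquad
  f=\frac12\sum_{i,j=1}^d\partial_i\partial_ja_{ij}-\sum_{i=1}^d\partial_i\mu_i
\end{equation}
belong to $\Cb^\infty$. This $b$ is the auxiliary drift prescribed in
\cite[Theorem 2.1]{BALR}, and for it the operator called $G_b$ there is multiplication
by $1+\tau f$. A step of the scheme applies $G_b$ and then averages over one
Euler--Maruyama step. In terms of the operators
\begin{equation*}
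  P\phi(x)=\E\big[\phi\big(x+\tau b(x)+\sigma(x)W_\tau\big)\big],\qquad
  Q\phi=P\big((1+\tau f)\phi\big),
\end{equation*}
the approximations $\opi_{k,n}=\opi_{k,n}(\cdot,y)$ of \cite[(16)--(17)]{BALR} are
therefore
\begin{equation}\label{eq:scheme}
\begin{aligned}
  \opi_{0,0}&=L(y_0,\cdot)\,q_0,\\
  \opi_{k,n+1}&=Q\opi_{k,n}, && n=0,\dots,N-1,\quad k=0,\dots,K-1,\\
  \opi_{k,0}&=L(y_k,\cdot)\,\opi_{k-1,N}, && k=1,\dots,K.
\end{aligned}
\end{equation}

We need two properties of $Q$. The first is stability of derivatives, proved in
Section~\ref{sec:stability}.

\begin{lemma}\label{lem:stability}
If $m\ge0$ and $\phi\in\Cb^m$, then $Q\phi\in\Cb^m$ and
$\|Q\phi\|_m\le(1+C\tau)\|\phi\|_m$.
\end{lemma}

The second, proved in Section~\ref{sec:local}, bounds the error after one step.
Derivatives fall only on the approximation.

\begin{lemma}\label{lem:local}
If $u$ is a classical solution on $[0,\tau]$ and $\phi\in\Cb^4$, then
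\begin{equation*}
  \|u(\tau)-Q\phi\|_0\le(1+C\tau)\|u(0)-\phi\|_0+C\tau^2\|\phi\|_4 .
\end{equation*}
\end{lemma}

Together they give the main result. We write
$C_L=\max\{1,\,c_4\sup_{z\in\R^{d'}}\|L(z,\cdot)\|_4\}$.

\begin{theorem}\label{thm:main}
Let $p_k$ and $\opi_{k,n}$ be given by \eqref{eq:filter} and \eqref{eq:scheme}, with
$b$ as in \eqref{eq:b}. There is $C=C(d,\mu,\sigma)$ such that, whenever
$\tau=\frac{T}{KN}\le1$,
\begin{equation*}
  \max_{(k,n)\in\mathcal I_{K,N}}\ \sup_{y\in\Y}\ \sup_{x\in\R^d}
  \big|p_k(t_{k,n},x,y)-\opi_{k,n}(x,y)\big|
  \le C_L^{K+1}\,\mathrm e^{CT}\,\|q_0\|_4\,\tau .
\end{equation*}
In particular, the error is $O(\tau)$ in $L^\infty(\Y;L^\infty(\R^d;\R))$.
\end{theorem}

\begin{proof}
Fix $y\in\Y$. We follow the error and the derivatives of the scheme together, through
\begin{equation*}
  e_{k,n}=\|p_k(t_{k,n})-\opi_{k,n}\|_0+\tau\|\opi_{k,n}\|_4 .
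\end{equation*}
Apply Lemma~\ref{lem:local} with $u=p_k(t_{k,n}+\cdot)$ and $\phi=\opi_{k,n}$, and add
$\tau$ times the inequality of Lemma~\ref{lem:stability} with $m=4$. This gives
\begin{equation*}
  e_{k,n+1}\le(1+C\tau)\,e_{k,n}.
\end{equation*}
The filter and the scheme start from the same function and are multiplied by the same
likelihoods, so \eqref{eq:leibniz} gives
\begin{equation*}
  e_{0,0}\le C_L\|q_0\|_4\,\tau,\qquad e_{k,0}\le C_L\,e_{k-1,N},\quad k=1,\dots,K.
\end{equation*}
Every index is reached from $(0,0)$ by at most $K$ updates and $KN$ prediction steps.
Since $(1+C\tau)^{KN}\le\mathrm e^{CT}$, we get
$e_{k,n}\le C_L^{K+1}\mathrm e^{CT}\|q_0\|_4\,\tau$, and this bound does not depend on $y$.
\end{proof}

In \cite[Section 2.4]{BALR} the recursion \eqref{eq:scheme} is rewritten as a sequence
of least squares problems. That reformulation does not depend on how the theorem is
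proved, and we do not repeat it.

\begin{remark}
The proof also shows that $\|\opi_{k,n}\|_4$ is bounded independently of $N$. Such a
bound is needed in the weak error step of \cite[Lemma 3.2]{BALR}, whereas
\cite[Proposition 2.4]{BALR} states smoothness for each fixed $N$.
\end{remark}

\begin{remark}
In \cite{BALR} the density $q_0$ is fixed and is not listed among the arguments of the
constant, although it enters through the bounds on $p$ and $\opi$. This dependence is
unavoidable. Take $d=K=1$, $L=1$, $\sigma=1$, and the Bene\v s drift $\mu=\tanh$
\cite{Benes}, so that $b(0)=0$ and $f(0)=-1$. If $\gamma_t$ is the density of
$\mathcal N(0,t)$, then $u(t,x)=\mathrm e^{-t/2}\cosh(x)\gamma_t(x)$ is a probability
density in $\Cb^\infty$ for $t>0$, solves $\partial_tu=A^*u$, and tends weakly to
$\delta_0$ as $t\to0$. With $q_0=u(\varepsilon)$ we find
\begin{equation*}
  \lim_{\varepsilon\to0}\big(p_0(\tau,0)-\opi_{0,1}(0)\big)
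  =\big(\mathrm e^{-\tau/2}-(1-\tau)\big)\gamma_\tau(0)\ge\sqrt{\tau/(8\pi)},
\end{equation*}
which is not $O(\tau)$.
\end{remark}

\subsection{Convergence for the Fokker--Planck equation}
The choice $K=1$, $L=1$ removes the measurements. Theorem~\ref{thm:main} then gives the
error bound of \cite[Theorem 2.2]{BALR}, with no nondegeneracy assumption.

\begin{corollary}
Let $p$ be the classical solution on $[0,T]$ with $p(0)=q_0$, and let $\tau=T/N\le1$. Then
\begin{equation*}
  \max_{n=0,\dots,N}\|p(n\tau)-Q^nq_0\|_0\le C\mathrm e^{CT}\|q_0\|_4\,\tau .
\end{equation*}
\end{corollary}

\section{Convergence proofs}\label{sec:proofs}

\subsection{Preliminaries}
We use two standard facts. The first is that
$\E[\tau^jW_\tau^\beta]=\tau^{j+|\beta|/2}\,\E[W_1^\beta]$ for an integer $j\ge0$ and a
multi-index $\beta$, and that this vanishes when $|\beta|$ is odd. Only integer powers
of $\tau$ survive, and hence
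\begin{equation}\label{eq:moments}
  \text{a monomial of degree $r$ in $(\tau,W_\tau)$ has expectation }
  O\big(\tau^{\lceil r/2\rceil}\big).
\end{equation}
The second is the weak maximum principle, cf.\ \cite[Section 3.1]{StroockVaradhan}. We
include its usual proof.

\begin{lemma}\label{lem:max}
Let $\lambda=1+\sup_x\big(\tr a(x)+\|b(x)\|+|f(x)|\big)$. If
$w\in C^{1,2}([0,h]\times\R^d)$ is bounded and $|(\partial_t-A^*)w|\le\rho$ for a
constant $\rho$, then
\begin{equation*}
  \|w(t)\|_0\le\mathrm e^{\lambda t}\big(\|w(0)\|_0+t\rho\big),\qquad t\in[0,h].
\end{equation*}
\end{lemma}

\begin{proof}
The function $V(x)=1+\|x\|^2$ satisfies $A^*V=\tr a+2\langle b,x\rangle+fV<\lambda V$.
Since also $f\le\lambda$, for $\delta>0$ and either choice of sign the function
\begin{equation*}
  g=\mathrm e^{\lambda t}\big(\|w(0)\|_0+t\rho+\delta V\big)\pm w
\end{equation*}
satisfies $(\partial_t-A^*)g>0$. The set $\{g\le0\}$ is compact and does not meet
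$\{t=0\}$. If it is nonempty, take a point in it with the least $t$. At this point
$g=0$, $\partial_tg\le0$, and $g(t,\cdot)$ has a minimum, so that $A^*g\ge0$. This is a
contradiction. Hence $g>0$, and we let $\delta\to0$.
\end{proof}

\subsection{Stability}\label{sec:stability}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
By \eqref{eq:leibniz} we have $\|(1+\tau f)\phi\|_m\le(1+C\tau)\|\phi\|_m$, so it is
enough to treat $P$. For $(s,z)\in\R\times\R^d$ let $\Phi(x)=x+sb(x)+\sigma(x)z$. The
chain rule gives
\begin{equation}\label{eq:chain}
  J^m(\phi\circ\Phi)(x)=M\,(J^m\phi)(\Phi(x)),
\end{equation}
where $M$ is a square matrix, independent of $\phi$, whose entries are fixed
polynomials in the derivatives of $\Phi$ at $x$ of orders $1,\dots,m$. Thus $M$ is a
polynomial in $(s,z)$ whose degree and coefficients are bounded uniformly in $x$. At
$(s,z)=0$ the map $\Phi$ is the identity, and $M=I$.

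It follows that, for a unit vector $v$, the function $\|M^\top v\|^2$ is a polynomial
in $(s,z)$ with constant term $1$, and with degree and coefficients bounded uniformly
in $x$ and $v$. Now put $(s,z)=(\tau,W_\tau)$. By \eqref{eq:moments} every nonconstant
monomial has expectation $O(\tau)$, so
\begin{equation*}
  \E\big[\|M^\top v\|^2\big]\le1+C\tau .
\end{equation*}
The right hand side of \eqref{eq:chain} is bounded by a polynomial in $\|W_\tau\|$,
uniformly in $x$. Hence $P\phi=\E[\phi\circ\Phi]$ belongs to $\Cb^m$ and may be
differentiated under the expectation. By the Cauchy--Schwarz inequality,
\begin{equation*}
  \big\langle v,J^m(P\phi)(x)\big\rangle
  =\E\big[\big\langle M^\top v,(J^m\phi)(\Phi(x))\big\rangle\big]
  \le\E\big[\|M^\top v\|^2\big]^{1/2}\|\phi\|_m
  \le(1+C\tau)\|\phi\|_m .
\end{equation*}
The supremum over $v$ and $x$ of the left hand side is $\|P\phi\|_m$.
\end{proof}

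\subsection{Local convergence}\label{sec:local}
We compare both $Q\phi$ and $u(\tau)$ with $\phi+\tau A^*\phi$, as is customary for
product formulas, see \cite{FengLiLiu} and \cite[Section 3]{GalkinRemizov}.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The increment $\eta=\tau b(x)+\sigma(x)W_\tau$ has $\E[\eta]=\tau b$ and
$\E[\eta\eta^\top]=\tau a+\tau^2bb^\top$. By \eqref{eq:moments}, the moments
$\E[\eta_i\eta_j\eta_l]$ and $\E[\|\eta\|^4]$ are $O(\tau^2)$, uniformly in $x$.
Taylor's formula with a fourth order remainder therefore gives
$\|P\psi-\psi-\tau A_b\psi\|_0\le C\tau^2\|\psi\|_4$ for $\psi\in\Cb^4$. For
$\psi=(1+\tau f)\phi$ we have $\psi+\tau A_b\psi=\phi+\tau A^*\phi+\tau^2A_b(f\phi)$,
and so
\begin{equation}\label{eq:consistency}
  \|Q\phi-\phi-\tau A^*\phi\|_0\le C\tau^2\|\phi\|_4 .
\end{equation}
Next, $w(t)=u(t)-\phi-tA^*\phi$ is bounded, is of class $C^{1,2}$, and satisfies
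$(\partial_t-A^*)w=t(A^*)^2\phi$. Lemma~\ref{lem:max} with $h=\tau$ and
$\rho=C\tau\|\phi\|_4$ yields
\begin{equation*}
  \|u(\tau)-\phi-\tau A^*\phi\|_0
  \le\mathrm e^{\lambda\tau}\big(\|u(0)-\phi\|_0+C\tau^2\|\phi\|_4\big).
\end{equation*}
We add \eqref{eq:consistency} and use $\mathrm e^{\lambda\tau}\le1+C\tau$.
\end{proof}

This completes the proof of the estimate in Theorem~\ref{thm:main}.

\subsection{Existence and uniqueness of the exact filter}\label{sec:existence}
The same estimates construct the solution, so no outside result on parabolic equations
is needed here either.

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
Uniqueness follows from Lemma~\ref{lem:max} with $\rho=0$. Since the updates preserve
$\Cb^\infty$, it remains to find, for $\phi\in\Cb^\infty$, a classical solution $u$ on
$[0,t_1]$ with $u(0)=\phi$ and $u(t_1)\in\Cb^\infty$.

Let $u_N$ be piecewise linear in time with $u_N(n\tau)=Q^n\phi$, $n=0,\dots,N$. By
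Lemma~\ref{lem:stability}, $u_N(t)$ is bounded in each $\Cb^m$, uniformly in $t$ and
$N$. Together with \eqref{eq:consistency} this shows that the $u_N$ are uniformly
Lipschitz in $(t,x)$ and that, uniformly on $[0,t_1]\times\R^d$,
\begin{equation}\label{eq:integral}
  u_N(t)=\phi+\int_0^tA^*u_N\big(\tau\lfloor s/\tau\rfloor\big)\dd s+O(\tau).
\end{equation}
By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly to a
continuous function $u$. By the same theorem, a pointwise convergent sequence that is
bounded in each $\Cb^m$ converges locally uniformly with all its derivatives.

We apply this first to $u_N(\tau\lfloor s/\tau\rfloor)\to u(s)$. It shows that $u(s)$
is bounded in each $\Cb^m$, uniformly in $s$, and dominated convergence in
\eqref{eq:integral} gives $u(t)=\phi+\int_0^tA^*u(s)\dd s$. We then apply it to
$u(s_j)\to u(s)$ for $s_j\to s$, which shows that all spatial derivatives of $u$ are
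continuous in $(t,x)$. Hence $u$ is the required classical solution.
\end{proof}

\end{document}
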